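# Ergodicity of Spectral Observables under Arbitrary Perturbations: The Circular Unitary Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U$ belong to the circular unitary ensemble of dimension $N$, let $V,V'$ be any fixed unitary matrices, and put $\nu={\rm tr}(1-V^{-1}V')$. We prove that the largest covariance between bounded observables of the spectra of $UV$ and $UV'$, in a window of $L$ mean spacings, equals $\min(1,L^2/|\nu|^2)$ up to absolute factors, for every $L\le N$ above an absolute constant. We find the leading term for $|\nu|\gg L$, and show for $L=o(N)$ that a running average over any family of perturbations is ergodic, uniformly in these observables, exactly when $|\nu|/L$ diverges in probability. The two-sided bound and the criterion also hold at the center of the Gaussian unitary ensemble, for perturbations of finite rank and with $N\to\infty$ taken first.

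---

A random-matrix prediction refers to an ensemble, while a measurement is made on one sample. The experimenter makes up for this by varying a parameter (the energy, a magnetic field, the strength of some impurities) and averaging over its values. The theory is ergodic in that parameter if this running average reproduces the ensemble average. Which parameters will do, and how far must they be varied?

Pluhař and Weidenmüller [1], following Pandey [2], treated two parameters for the Gaussian unitary ensemble (GUE): the energy, and a field modeled by independent Gaussian matrices. In both cases autocorrelations decay at least as an inverse square, with an undetermined constant that depends on the observable. Large-$N$ level correlation functions for a fixed perturbation were calculated in Refs. [3,4]. For Wigner matrices $H+xA$ with $A$ traceless and of order one, gap statistics are ergodic when $x$ ranges over an interval of length $N^{-\epsilon}$ [5]. Eigenvector overlaps for two deformations are bounded optimally, up to factors $N^\epsilon$, in Ref. [6]. In this Letter we answer the question for the spectral observables of the circular unitary ensemble (CUE), whose law no unitary perturbation changes. The constants in our estimates do not depend on the dimension, the perturbation, the window or the observable. To our knowledge, such a bound was available only for pure energy shifts, where the upper bound follows from negative association [7].

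The proof expands the observables in characters. We estimate normalized characters through principal minors; character bounds of a different kind are given in Ref. [8]. We estimate the expansion coefficients through repeated commutators with Fermi fields, a device borrowed from nuclearity estimates in field theory [9]. Summation by parts then leaves four boundary terms.

Let $U$ be Haar distributed on ${\rm U}(N)$. An overbar denotes the average over $U$, and a star denotes complex conjugation. Fix $1\le L\le N$ and put $\delta=L/N$. The *window* is the arc $|\vartheta|\le\pi\delta$. An *observable* is any real measurable function $F$ of the eigenphases in the window, with $|F|\le1$. For unitary $V,V'$ we define

$$
\mathcal C(F,G)=\overline{F(UV)G(UV')}-\overline F\;\overline G,\qquad W=V^{-1}V',\qquad \tau=\frac{{\rm tr}\,W}{N},\qquad \nu=N(1-\tau). \tag{1}
$$

The number $1-\tau$ is the circular counterpart of the stability factor of Ref. [6]. Throughout, $c$, $C$, $L_0$ and the constants implied by $O$ and $\asymp$ are positive and absolute. We prove three statements.

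(I) *Put $t_F=N\,\overline{F(U)\,{\rm tr}\,U}$ and $d_F=N\,\overline{F(U)\det U}$. Then $|t_F|,|d_F|\le4L$, and for $|\nu|\ge L$,*

$$
\mathcal C(F,G)=2\,{\rm Re}\left[\frac{\tau\,t_Ft_G^*}{\nu^2}+\frac{\det W\;d_Fd_G^*}{|\nu|^2}\right]+O\!\left(\frac{L^2\,(L+|\nu|^{1/2})}{|\nu|^3}\right). \tag{2}
$$

For an energy shift, these are the smooth and the oscillating term familiar from one-dimensional quantum fluids [10].

(II) *For $L_0\le L\le N$ and all $V,V'$,*

$$
\sup_{F,G}|\mathcal C(F,G)|\asymp\min\left(1,\frac{L^2}{|\nu|^2}\right). \tag{3}
$$

*The upper bound holds for all $L\ge1$.*

A running average is specified by an arbitrary probability measure $\mu$ on ${\rm U}(N)$, through $\langle F\rangle=\int F(UV)\,d\mu(V)$. Let $q(R)$ be the probability that $|\nu|\le RL$ when $V,V'$ are drawn independently from $\mu$.

(III) *For $R\ge1$,*

$$
c\left(\frac{q(R)}{R}\right)^4\le\ \sup_F\overline{\left(\langle F\rangle-\overline F\right)^2}\ \le q(R)+\frac{C}{R^2}, \tag{4}
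$$

*where the lower bound requires $N\ge CRL/q(R)$. Hence, along any sequence with $L/N\to0$, the supremum tends to zero if and only if $|\nu|/L\to\infty$ in probability.*

These statements concern functions of the spectrum at one parameter value. They do not cover the scattering and multi-field observables also admitted in Ref. [1], nor the Wigner matrices of Refs. [5,6].

We begin with the character expansion. Since $|\nu|\le2N$, the estimates are trivial or vacuous for bounded $N$, and we assume $N\ge20$. Put $D=N-|{\rm tr}\,W|$, and write $W=e^{i\theta}W_0$ with ${\rm tr}\,W_0\ge0$ and $|\theta|\le\pi$. Then

$$
D\le|\nu|\le D+N|\theta|. \tag{5}
$$

Passing from $W$ to $W_0$ preserves $D$ and replaces $\nu$ by $D$. The characters $\chi_\lambda$ are labelled by integers $\lambda_1\ge\dots\ge\lambda_N$. With $F_\lambda=\overline{F\chi_\lambda^*}$ and $\varphi_\lambda=\chi_\lambda/\chi_\lambda(1)$, Schur orthogonality gives

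$$
\mathcal C(F,G)=\sum_{\lambda\ne0}F_\lambda^*\,G_\lambda\,\varphi_\lambda(W). \tag{6}
$$

Let $\mathbb E$ be the average over a Haar-distributed orthonormal basis in which $W$ is written. Let $\Delta_k$ be the leading principal minor of order $k$, with $\Delta_0=1$. Schur's lemma, applied to the matrix element of the highest-weight vector, gives the classical formula

$$
\varphi_\lambda(W)=\mathbb E\Big[\Delta_N^{\lambda_N}\prod_{k<N}\Delta_k^{\lambda_k-\lambda_{k+1}}\Big]. \tag{7}
$$

We need three estimates on the right-hand side of Eq. (7). The first concerns single matrix elements. If $w_j$ are the eigenvalues of $W$, a diagonal element has the law of $\sum g_jw_j/\sum g_j$, with independent standard exponential variables $g_j$. This ratio is independent of its denominator. Since $\sum(w_j-\tau)=0$ and $\sum|w_j-\tau|^2\le2D$, the moment inequality for independent sums yields

$$
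\big(\mathbb E\,|(W-\tau)_{ab}|^{16}\big)^{1/16}\le C\sqrt D/N \tag{8}
$$

for $a=b$. Polarization extends this to $a\ne b$.

The second estimate provides damping. Let $s_i\le1$ be the singular values of the leading $k\times k$ block, and put $X_k=\sum_i(1-s_i^2)=\sum_{a\le k<b}|W_{ab}|^2$. Then $|\Delta_k|\le e^{-X_k/2}$. The integrand of Eq. (7) is therefore bounded by $e^{-X_\lambda/2}$, where $X_\lambda=\sum_{a<b}(\lambda_a-\lambda_b)|W_{ab}|^2$. Put $N'=\lfloor N/2\rfloor$, $\lambda_*=\lambda_{N'+1}$ and $\Lambda=\sum_a|\lambda_a-\lambda_*|$. We claim that

$$
\mathbb E\,e^{-X_\lambda}\le C\gamma_\lambda,\qquad \gamma_\lambda=\exp\big(-cD\min(1,\Lambda/N)\big). \tag{9}
$$

The constant $c$ in $\gamma_\lambda$ may be decreased later without comment.

Keeping only the pairs $a\le N'<b$ gives $X_\lambda\ge\sum_a|\lambda_a-\lambda_*|\,Y_a$. Here $Y_a$ is the sum of at least $N'$ squared moduli of off-diagonal elements in row or column $a$. By convexity, $\mathbb Ee^{-X_\lambda}\le\max_a\mathbb Ee^{-\Lambda Y_a}$. It thus suffices to show that $Y_a\ge cD/N$ outside an event of probability $Ce^{-cD}$.

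Given the $a$th basis vector, $Y_a/(1-|W_{aa}|^2)$ is a beta variable with mean at least $1/2$ and parameters adding up to $N-1$. It exceeds $1/4$ outside an event of probability $Ce^{-cN}$. Next, the mean of $|w_j-w_k|^2$ over $j\ne k$ is at least $2D/(N-1)$. Hence there are $N'$ disjoint pairs $(j,k)$ with $\sum|w_j-w_k|^2\ge D$. For these pairs,

$$
1-|W_{aa}|^2=\frac{\sum_jg_j|w_j-W_{aa}|^2}{\sum_j g_j}\ge\frac{Z}{2\sum_j g_j},\qquad Z=\sum_{\rm pairs}\min(g_j,g_k)\,|w_j-w_k|^2 .
$$

We have $\mathbb Ee^{-Z}=\prod(1+|w_j-w_k|^2/2)^{-1}\le e^{-D/4}$. So $Z\ge D/8$ and $\sum g_j\le2N$ outside an event of probability $Ce^{-cD}$. This proves Eq. (9).

The third estimate controls differences. For $j=1,2$, split the leading block of order $k+j$ into blocks $Z_{11},Z_{12},Z_{21},Z_{22}$, with $Z_{11}$ of order $k$. Let $M_{k,j}(z)$ be its determinant after $Z_{22}$ is replaced by $Z_{22}-z$. With $\eta=\|Z_{22}-z\|+\|Z_{21}\|\,\|Z_{12}\|$,

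$$
|M_{k,j}(z)|\le C\eta^je^{-X_k/2},\qquad (\mathbb E\,\eta^8)^{1/8}\le|z-\tau|+C\frac{\sqrt D}{N}+C\frac{kD}{N^2}. \tag{10}
$$

Indeed, $M_{k,j}=\Delta_k\det(Z_{22}-z-Z_{21}Z_{11}^{-1}Z_{12})$. The $i$th largest singular value of the last matrix is at most $\eta/s_i$, where $s_1\le s_2\le\dots$ and $s_i=1$ for $i>k$. Thus $|M_{k,j}|\le\eta^j\prod_{i>j}s_i$, also for singular $Z_{11}$ by continuity. The bound on $\eta$ follows from Eq. (8).

Raising $\lambda_{k+1}$ by one, when this is admissible, replaces one factor $\Delta_k$ in Eq. (7) by $\Delta_{k+1}$. Moreover, $\Delta_{k+1}-\Delta_k=M_{k,1}(1)$. Let $\nabla^j$ be the mixed difference for $j$ such steps in distinct rows, each admissible at $\lambda$. These steps change distinct factors, so Hölder's inequality gives

$$
|\nabla^j\varphi_\lambda(W)|\le C\Big(\frac{1+|\nu|}{N}\Big)^j\gamma_\lambda,\qquad 0\le j\le4. \tag{11}
$$

We now estimate the coefficients $F_\lambda$. Multiplication by the Vandermonde determinant maps $\chi_\lambda$ to the state $|\lambda\rangle$ of $N$ fermions on the circle with momenta $\lambda_i+N-i$. The state $|0\rangle$ fills the sites $\mathcal H=\{0,\dots,N-1\}$. Every other $|\lambda\rangle$ has $n\ge1$ holes in $\mathcal H$ and $n$ particles in $\mathcal P=\mathbb Z\setminus\mathcal H$. The observable $F$ acts on Fock space by multiplication, and $F_\lambda=\langle\lambda|F|0\rangle$.

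Let $\psi_p$ annihilate the plane wave $e^{ip\vartheta}$. For all integers $p,h$, let $\partial_p$ and $\partial'_h$ be the graded commutators with $\psi_p$ and $\psi_h^\dagger$. We use three of their properties.

(a) Graded commutators with Fermi fields anticommute with each other, because the anticommutator of two fields is a number.

(b) A field whose wave function vanishes in the window commutes with $F$. By (a), every plane wave in a repeated commutator of $F$ may therefore be restricted to the window. Each commutator then costs at most a factor $2\sqrt\delta$ in operator norm.

(c) For $p\in\mathcal P$ and $h\in\mathcal H$, we have $(\partial_pX)|0\rangle=\psi_pX|0\rangle$ and $(\partial'_hX)|0\rangle=\psi_h^\dagger X|0\rangle$.

In particular, $|F_\lambda|\le4\delta$ when $n=1$. The characters ${\rm tr}\,U$ and $\det U$ have $n=1$, so $|t_F|,|d_F|\le4L$.

Let $n_{\mathcal P}$ and $n_{\mathcal H}$ count particles and holes. Let $X$ be $F$ or a repeated commutator of $F$. For $s=1,2$ we define a vector-valued function on $\mathbb Z^{2s}$,

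$$
\Phi_X(\mathbf p,\mathbf h)=Q\,\big(\partial'_{h_1}\cdots\partial'_{h_s}\partial_{p_1}\cdots\partial_{p_s}X\big)|0\rangle,\qquad Q=\prod_{i=1}^s\big[(n_{\mathcal P}+i)(n_{\mathcal H}+i)\big]^{-1/2}.
$$

The symbol $\sum^{(m)}$ means that $m$ of the variables are summed over their natural ranges, $\mathcal P$ for the $p_i$ and $\mathcal H$ for the $h_i$. The other variables are fixed at arbitrary integers. For any product $\nabla^j$ of $j$ forward differences, at most two per variable,

$$
\sum\nolimits^{(m)}\|\nabla^j\Phi_X\|^2\le C\|X\|^2\,\delta^{2j+2s-m}. \tag{12}
$$

For $j=0$, use (a) to move the summed commutators to the left, where (c) turns them into annihilators of particles and holes. The sums produce falling factorials of $n_{\mathcal P}$ and $n_{\mathcal H}$, which $Q^2$ compensates. The other $2s-m$ commutators are bounded by (b).

For $j>0$, note that $i$ differences in one variable multiply its plane wave by $(e^{i\vartheta}-1)^i$. By (b), we may cut this factor off smoothly outside the window. Its Fourier coefficients are then bounded by $C\delta^i\omega(l)$, where $\omega(l)=\delta(1+\delta|l|)^{-3}$. By the Cauchy–Schwarz inequality, $\|\nabla^j\Phi_X\|^2$ is at most $C\delta^{2j}$ times the convolution of $\|\Phi_X\|^2$ with $\omega$ in each differenced variable. For a fixed variable, the convolution has bounded total weight. For a summed variable, it gives bounded weight to each site in the natural range, and total weight at most $2\sum_l|l|\omega(l)\le C/\delta$ to the sites outside. On those outside sites we treat the variable as fixed, which gains a factor $\delta$ in the bound for $j=0$. This proves Eq. (12).

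Next we combine Eq. (12) with the damping. Let $\Phi_F^\sigma$ be the component of $\Phi_F$ along a basis state $|\sigma\rangle$. A point $(\mathbf p,\mathbf h)\in\mathcal P^s\times\mathcal H^s$ is *allowed* if its sites are distinct, the $p_i$ are empty in $\sigma$, and the $h_i$ are occupied in $\sigma$. It then defines a state $\lambda$, obtained from $\sigma$ by filling the $p_i$ and emptying the $h_i$. At the other points of $\mathcal P^s\times\mathcal H^s$, the component $\Phi_F^\sigma$ vanishes.

Let $r$ be the largest distance of any $p_i$ or $h_i$ from $\{0,N-1\}$. Put $I_\sigma=1$ if $\sigma$ has at least four holes among the six lowest, or among the six highest, sites of $\mathcal H$. Otherwise put $I_\sigma=0$. At allowed points,

$$
\gamma_\lambda\le C\,\Gamma,\qquad \Gamma=e^{-cD}+e^{-cDr/N}+I_\sigma. \tag{13}
$$

To see this, observe that $|\lambda_i-\lambda_*|\le\Lambda$ for all $i$, and that $\lambda_i=\lambda_*$ for $\Lambda<i\le N-\Lambda$. Hence $r\le|\lambda_*|+\Lambda$. If $|\lambda_*|\le\Lambda+5$, the first two terms of $\Gamma$ suffice. Otherwise all $\lambda_i\ge6$ or all $\lambda_i\le-6$. Then six end sites of $\mathcal H$ are empty in $\lambda$, and $I_\sigma=1$.

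The weight $\Gamma$ changes by a bounded factor under bounded shifts of the variables. With $\rho=N/(L+D)\ge1/2$, we obtain

$$
\sum\nolimits^{(m)}\sum_\sigma\Gamma\,|\nabla^j\Phi_F^\sigma|^2\le C\,\delta^{2j+2s}\rho^m. \tag{14}
$$

For $D\le L$ this is Eq. (12). For $D>L$ we treat the three terms of $\Gamma$ in turn. For the first, we use Eq. (12) and $e^{-cD}\le C(L/D)^m$. For the second, we use Eq. (12) with all variables fixed, together with $\sum^{(m)}e^{-cDr/N}\le C(N/D)^m$. For the third, we fix the four holes, in one of 30 ways. Projecting on the states that have these holes gives the same norm as applying the four corresponding operators $\psi^\dagger$. Since $Q$ decreases with $n_{\mathcal H}$, properties (a) and (c) bound that norm by $\|\nabla^j\Phi_X\|$, where $X$ is the fourfold commutator of $F$ with these operators. As $\|X\|\le16\delta^2$ and $m\le4$, Eq. (12) completes the proof of Eq. (14).

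We can now show that states with $n\ge2$ contribute only to the remainder in Eq. (2). Take $s=2$. Each such $\lambda$ arises from $n^2(n-1)^2$ choices of $(\sigma,\mathbf p,\mathbf h)$, and $Q^2$ cancels this multiplicity. Their contribution to Eq. (6) is thus

$$
\mathcal C_2=\sum_\sigma\sum_{\mathcal P^2\times\mathcal H^2}e^{i\theta(\sum_i\sigma_i+p_1+p_2-h_1-h_2)}\;\Phi_F^{\sigma*}\,\Phi_G^\sigma\;\varphi_\lambda(W_0). \tag{15}
$$

Equations (11), (13) and (14) give $|\mathcal C_2|\le C\delta^4\rho^4$ at once.

For a second bound, multiply Eq. (15) by $|1-e^{i\theta}|^4$ and sum by parts once in each variable. In each resulting term, $4-m$ variables sit at end points of their ranges. What remains is a sum, over $m$-dimensional unit cells, of the mixed difference of $\Phi_F^{\sigma*}\Phi_G^\sigma\varphi_\lambda(W_0)$.

Within one cell we may assign any values to $\varphi$ at the forbidden vertices, since $\Phi_F^\sigma$ vanishes there. The cell is the product of a particle face and a hole face, and its set of allowed vertices is a product too. Cells with no allowed vertex contribute nothing. Otherwise we extend $\varphi$ on each face as follows. From three allowed vertices, we extend affinely. From two adjacent ones, we extend it as a constant in the other direction. From a single one, we extend it as a constant. If only two opposite vertices are allowed, the face is centered on the diagonal and both describe the same state, so we again use a constant.

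After this extension, every difference of $\varphi$ of order $j$ in the cell is a bounded combination of differences covered by Eq. (11). It is therefore at most $C\rho^{-j}\Gamma$. The Leibniz rule, the Cauchy–Schwarz inequality and Eq. (14) bound each term by

$$
C\sum_{j\le m}\rho^{-j}\,\delta^{m-j}\,\delta^4\rho^m\le C\delta^4,
$$

because $\delta\rho\le1$. Combining the two bounds with Eq. (5), we find

$$
|\mathcal C_2|\le C\delta^4\min(\rho^4,\theta^{-4})\le C\,(L/|\nu|)^4. \tag{16}
$$

It remains to evaluate the contribution of the states with $n=1$. Those with $p<0$ give the complex conjugate of those with $p\ge N$. For $p=N+a$ and $h=N-k$, the label $\lambda$ is the hook $(a+1,1^{k-1})$, and $\Lambda=a+\min(k,N-k)$. Taking $s=1$ and $u=\Phi_F^{0*}\Phi_G^0$, we must evaluate

$$
\sum_{a\ge0}\sum_{k=1}^Nu(a,k)\,\varphi(a,k),\qquad\varphi(a,k)=\mathbb E\,[\Delta_1^a\Delta_k]. \tag{17}
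$$

A smooth partition of unity in $k/N$ splits this sum into a part with $k\le2N/3$ and a part with $k\ge N/3$. We absorb the cutoff into $u$. Each difference of the cutoff costs a factor $C/N\le C\delta$.

For the first part we use the twisted difference $\mathcal Df(a)=f(a+1)-\tau f(a)$. It satisfies

$$
\sum_{a\ge0}f(a)=\frac{f(0)}{1-\tau}+\frac{\mathcal Df(0)+\sum_{a\ge0}\mathcal D^2f(a)}{(1-\tau)^2}. \tag{18}
$$

Applied in the variable $a$, it inserts a factor $\Delta_1-\tau$ in $\varphi$. Applied $j\le2$ times in $k$, it replaces $\Delta_k$ by $M_{k,j}(\tau)$. For $j=2$ this uses the invariance of $\mathbb E$ under exchange of the basis vectors $k+1$ and $k+2$. In the present range $\Lambda\ge k/4$, so powers of $kD/N$ are absorbed by $\gamma_\lambda$. With $\epsilon=(L+\sqrt D)/N$, Eqs. (8)–(10) and (13) give $|\mathcal D_a^i\mathcal D_k^j\varphi|\le C\epsilon^{i+j}\,\Gamma$ for $i,j\le2$. The product rule reads $\mathcal D(u\varphi)(a)=\nabla u(a)\,\varphi(a+1)+u(a)\,\mathcal D\varphi(a)$. Together with Eq. (14), it yields

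$$
\sum\nolimits^{(m)}\big|\mathcal D_a^i\mathcal D_k^j(u\varphi)\big|\le C\,\epsilon^{i+j}\,\delta^2\rho^m. \tag{19}
$$

We apply Eq. (18) in both variables, starting at $a=0$ and $k=1$. Taking the first fraction both times gives

$$
\frac{\tau\,u(0,1)}{(1-\tau)^2}=\frac{\tau\,t_Ft_G^*}{\nu^2}.
$$

By Eq. (19), and because $\epsilon\rho\le C$, each use of the second fraction multiplies the bound $CL^2/|\nu|^2$ by

$$
C\,\frac{\epsilon+\epsilon^2\rho}{|1-\tau|}\le C\,\frac{L+|\nu|^{1/2}}{|\nu|}.
$$

This factor is bounded for $|\nu|\ge L$. All the other terms therefore belong to the remainder in Eq. (2).

For the second part put $l=N-k$. Jacobi's identity gives $\Delta_{N-l}=\det W\,(\Delta'_l)^*$, where $\Delta'_l$ is the trailing principal minor of order $l$. The same argument applies, with twist $\tau$ in $a$ and twist $\tau^*$ in $l$. The leading term is

$$
\frac{\det W\;u(0,N)}{|1-\tau|^2}=\frac{\det W\;d_Fd_G^*}{|\nu|^2}.
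$$

Together with Eq. (16), this proves (I). Since $|\mathcal C|\le1$ always, the upper bounds in (II) and (III) follow.

For the lower bound in (II) we use the second term of Eq. (2), because the first can vanish. We need an observable with $|d_F|$ comparable to the length of its window. Let $\kappa$ be a fixed smooth probability density, rescaled to be supported in a window of $\ell\le N/2$ spacings. Put $\phi(\vartheta)=2\pi\int_{-\pi}^\vartheta\kappa$ and $\kappa_k=\int e^{-ik\vartheta}\kappa\,d\vartheta$. The product $P=\prod_je^{i\phi(\vartheta_j)}$ depends only on the eigenphases in that window. The average $\overline{P\det U^{-1}}$ is the Toeplitz determinant with symbol $e^{i(\phi-\vartheta)}$. The Geronimo–Case–Borodin–Okounkov identity [11] gives

$$
\big|\overline{P\det U^{-1}}\big|=\exp\Big(-\sum_{k\ge1}\frac{|\kappa_k|^2}{k}\Big)\,|\det(1-\mathcal K)|. \tag{20}
$$

Here $\mathcal K_{ij}=\sum_{l\ge1}\beta_{i+l}(\beta^{-1})_{-j-l}$ for $i,j\ge N$, subscripts denote Fourier coefficients, and

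$$
\log\beta(\vartheta)=2\int\log|e^{i\vartheta}-e^{i\vartheta'}|\,\kappa(\vartheta')\,d\vartheta'.
$$

The sum in the exponent is $\log(N/\ell)+O(1)$. The fourth derivative of $\beta^{\pm1}$ is $O\big((\ell/N+|\vartheta|)^{\pm2-4}\big)$, so its Fourier coefficients are $O\big((\ell/N)^{\pm2-3}k^{-4}\big)$. As a product of two Hankel operators, $\mathcal K$ has trace norm at most the product of their Hilbert–Schmidt norms, which is $O(\ell^{-6})$. Hence, for $\ell$ above an absolute constant $\ell_0$, the real or the imaginary part of $P$ is an observable $F$ with $|d_F|\ge c\ell$.

Let $G$ be $F$ shifted by $0$, $1/4$ or $1/2$ of a spacing. These shifts turn the phase of $d_G$ through successive right angles, while $t_G$ changes only by $O(\ell/N)$. Suppose that $|\nu|\ge K\ell$ with a large absolute $K$, which also makes $N$ large. Then Eq. (2) gives $|\mathcal C(F,G)|\ge c\ell^2/|\nu|^2$ for one of the three shifts.

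Put $R_0=K\ell_0$ and $L_0=2R_0+2\ell_0$. If $|\nu|\ge R_0$, the choice $\ell=\min(L/2,|\nu|/K)$ proves Eq. (3). If $|\nu|<R_0$, take $\ell=\ell_0$ and shift $G$ by a further $R_0$ spacings, which keeps it inside the window. This amounts to multiplying $W$ by $e^{2\pi iR_0/N}$, after which $3R_0\le|\nu|\le8R_0$. The preceding bound gives $|\mathcal C|\ge c$, and (II) is proved.

The lower bound in (III) needs a separate argument, since covariances of opposite signs might cancel in the running average. Let $T(\vartheta)=\max(0,1-|\vartheta|/\pi\delta)$, and put

$$
F_0=\sum_jT(\vartheta_j)-\frac L2=\sum_{a\ne0}T_a\,{\rm tr}\,U^a.
$$

The Fourier coefficients obey $\sum|a|T_a^2\le C$, and $T_a\ge\delta/5$ for $|a|\le1/\delta$. The operator $F_0$ is the sum of a pair creator with kernel of bounded Hilbert–Schmidt norm, its adjoint, and a term of norm at most $2$ on one-pair states. Hence $\overline{F_0^4}=\|F_0^2|0\rangle\|^2\le C$.

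For $1\le a\le N$, the trace ${\rm tr}\,U^a$ is the alternating sum of the characters of the hooks $\lambda(k)=(a-k+1,1^{k-1})$, $1\le k\le a$. Their Casimir eigenvalues are $a(N+a-2k+1)$. The scalar product of the gradients of ${\rm tr}\,U^{-a}$ and ${\rm tr}(UW)^a$ is $a^2\,{\rm tr}[U^{-a}(UW)^a]$. Integration by parts on ${\rm U}(N)$ therefore gives

$$
f_a(W):=\frac1N\,\overline{{\rm tr}[U^{-a}(UW)^a]}=\sum_{k=1}^a\frac{N+a-2k+1}{aN}\,\varphi_{\lambda(k)}(W). \tag{21}
$$

The weights are positive, add up to one, and do not exceed $2/a$.

Let double brackets denote the average over $V$ and $V'$. We have $\langle\!\langle\varphi_\lambda\rangle\!\rangle=\overline{|\langle\chi_\lambda\rangle|^2}\ge0$. Thus $x_a=\langle\!\langle f_a\rangle\!\rangle$ lies in $[0,1]$, and $\overline{|\langle{\rm tr}(UV)^a\rangle|^2}\ge ax_a/2$. For every $W$ and every integer $J\ge1$,

$$
J+2\sum_{1\le a<J}(J-a)\,{\rm Re}\,f_a(W)=\frac1N\,\overline{\Big\|\sum_{a=1}^JU^{-a}(UW)^a\Big\|_{\rm HS}^2}\ge0. \tag{22}
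$$

Take $J=\lfloor cN/(RL)\rfloor$ with $c$ small, and write $q=q(R)$. When $|\nu|\le RL$, adding one box at a time in Eq. (11) shows that ${\rm Re}\,f_a\ge1/2$ for $a<J$. The left side of Eq. (22) is then at least $J^2/2$. Averaging over $V,V'$ gives $\sum_{a<J}x_a\ge qJ/4-1/2\ge qJ/8$, by the assumption on $N$. Traces of different powers are orthogonal, and $\sum ax_a\ge\frac12(\sum x_a)^2$. Therefore

$$
\overline{\langle F_0\rangle^2}\ge c\,\delta^2\sum_{a<J}ax_a\ge c\,(q/R)^2 .
$$

Truncating $F_0$ at $\pm M$ changes it by at most $C/M$ in $L^2$ norm. We choose $M=CR/q$ with $C$ large and divide by $M$. The result is an observable that obeys the lower bound in Eq. (4), and (III) is proved. This observable is a function of the unfolded levels that does not depend on $N$. For fixed $L$, the criterion is thus also necessary for the ergodicity of every individual observable.

We now carry the results over to the GUE, with the order of limits used in Ref. [1]. Let $H$ have second moments $1/N$, so that the central level spacing is $d=\pi/N$. A parameter value is a pair $(A,e)$. Here $A$ is a Hermitian matrix acting on the first $r$ basis states, and $e$ is a real energy in units of $d$. Observables are functions of the eigenvalues of $(H+A)/d-e$ in $[-L/2,L/2]$. Put $S=(1+iA)(1-iA)^{-1}$.

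*After the limit $N\to\infty$ at fixed $r$, $L$ and $\mu$, Eqs. (3) and (4) hold, with constants independent of $r$ and with*

$$
\nu={\rm tr}(1-S^{-1}S')+2\pi i\,(e'-e). \tag{23}
$$

This $\nu$ is the limit of the one in Eq. (1) for $V=e^{-2\pi ie/N}(S\oplus1)$. We show that the two models have the same limiting joint spectra. In either model, let $y_j$ be the unperturbed unfolded levels. Let $v_j\in\mathbb C^r$ consist of the first $r$ components of the $j$th eigenvector, multiplied by $\sqrt N$. At unfolded energy $z$, the ratio of the perturbed to the unperturbed characteristic polynomial is a nonzero constant times

$$
\det\big(1+A\,\mathcal G(z)\big),\qquad \mathcal G(z)=\sum_jv_jv_j^\dagger\,g(y_j-z).
$$

Here $g(y)=1/(\pi y)$ for the GUE, and $g(y)=N^{-1}\cot(\pi y/N)$ for the CUE. In both cases the pairs $(y_j,v_j)$ converge locally to the sine process with independent complex Gaussian marks.

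For bounded $z$, the terms with $|y_j|>Y$ contribute $O(1/Y)$ to $\mathcal G$ in mean square, uniformly in $N$. Indeed, their mean is $O(1/Y)$, because the level density is even and bounded while $g$ is odd. Their variance is at most a constant times the mean of $\sum_{|y_j|>Y}|g(y_j-z)|^2$, because the eigenvectors are Haar distributed and the levels are determinantal with a Hermitian kernel. So $\mathcal G$ has the same limit in both models. Its imaginary part is positive definite for ${\rm Im}\,z>0$, so the limiting determinant does not vanish identically. After we clear the poles in a disc, Hurwitz's theorem gives a common limit for the perturbed levels, jointly in the parameter values.

The CUE law in a fixed window converges in total variation, since its kernel converges uniformly. Covariances therefore converge even for measurable observables. The observables used in our lower bounds can be taken from a finite list independent of $N$. Both inequalities in each of Eqs. (3) and (4) thus pass to the limit.

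Three examples illustrate the criterion. First, let $V=e^{ibY}$ in the CUE, with $Y$ Hermitian, $\|Y\|\le1$ and $0\le b\le B\le1$. Then

$$
|\nu|\asymp(b-b')^2\,{\rm tr}\,Y^2+|b-b'|\,|{\rm tr}\,Y|.
$$

For $Y=1$, Eq. (3) is the inverse-square law in energy. For traceless $Y$ it is an inverse *fourth* power of the field, faster than the law found in Ref. [1] for its wider class of observables. For $L=o(N)$, the uniform average over $b$ is ergodic exactly when $B^2\,{\rm tr}\,Y^2+B\,|{\rm tr}\,Y|\gg L$.

Second, perturbations confined to $r$ states have $|\nu|\le2r$ at fixed energy. No way of varying them is ergodic unless $r\gg L$, however strong they are.

Third, high rank and great strength together are still not enough. In the GUE, take $A=b\,{\rm diag}(2^{-1},\dots,2^{-r})$ at fixed energy and fixed $L$. The eigenphases of $S^{-1}S'$ are $2\arctan(2^{-j}b')-2\arctan(2^{-j}b)$. This gives $|\nu|\le C|\log(b'/b)|$ for all $b,b'>0$, and ${\rm Re}\,\nu\ge c|\log(b'/b)|-C$ for $b,b'\in[1,2^r]$. The average that is uniform in $b$ is never ergodic, whatever the rank and the range of $b$. The average that is uniform in $\log b$ over $[1,2^r]$ becomes ergodic as $r\to\infty$.

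To summarize, a single trace fixes, up to absolute factors, the largest spectral correlation that survives an arbitrary perturbation of the CUE. The same trace decides which running averages are ergodic in windows that are short compared with the spectrum. Our estimates of the expansion coefficients rely on free fermions, and we have not treated the orthogonal and symplectic ensembles.

---

[1] Z. Pluhař and H. A. Weidenmüller, *Ergodicity of Random-Matrix Theories: The Unitary Case*, arXiv:cond-mat/9912458.

[2] A. Pandey, Ann. Phys. (N.Y.) **119**, 170 (1979).

[3] I. L. Aleiner and K. A. Matveev, *Shifts of Random Energy Levels by a Local Perturbation*, arXiv:cond-mat/9712020.

[4] I. E. Smolyarenko, F. M. Marchetti, and B. D. Simons, arXiv:cond-mat/0201543; I. E. Smolyarenko and B. D. Simons, arXiv:cond-mat/0303475.

[5] G. Cipolloni, L. Erdős, and D. Schröder, *Quenched universality for deformed Wigner matrices*, arXiv:2106.10200.

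[6] G. Cipolloni, L. Erdős, J. Henheik, and O. Kolupaiev, *Eigenvector decorrelation for random matrices*, arXiv:2410.10718.

[7] A. Poinas, B. Delyon, and F. Lavancier, Bernoulli **25**, 1724 (2019). For multiplicative functionals see also A. I. Bufetov, arXiv:2611.01379.

[8] N. Avni, I. Glazer, and M. Larsen, *Fourier and small ball estimates for word maps on unitary groups*, arXiv:2402.11108.

[9] D. Buchholz and P. Jacobi, Lett. Math. Phys. **13**, 313 (1987); G. Lechner, J. Phys. A **38**, 3045 (2005).

[10] F. D. M. Haldane, Phys. Rev. Lett. **47**, 1840 (1981).

[11] J. S. Geronimo and K. M. Case, J. Math. Phys. **20**, 299 (1979); A. Borodin and A. Okounkov, Integral Equations Operator Theory **37**, 386 (2000).
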